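# A DICHOTOMY THEOREM FOR INTEGER PROGRAMS WITH PRESCRIBED COEFFICIENT PATTERNS: THE SCOPE OF BOUND ESCALATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a finite list of coefficient vectors. Consider the integer programs in which every inequality takes its coefficients from the list, while the right-hand sides and the bounds on the variables are arbitrary integers written in binary. For every such list we classify two problems: deciding feasibility, and minimizing an objective with nonnegative costs. Each is NP-hard unless the list meets one of a few explicit conditions. Under all but one of these conditions we give a polynomial algorithm. Under the remaining one we reduce the problem to locating the fixed point of a max-norm contraction. That can be done in quasi-polynomial time and, according to a recently reported theorem, in polynomial time.

For minimization, every easy list has the sign structure of the bounding form in Glover's bound escalation method. Among such lists the dividing line is arithmetic. Systems built from $x\ge 2y+c$, $x\ge 3y+c$ and $5x\ge y+c$ are solvable in polynomial time, by an argument that uses linear forms in logarithms. They become NP-hard when 5 is changed to 6. Feasibility is polynomial for two-variable inequalities with coefficients $\pm1,\pm2$, and NP-complete for the single pattern $3x\ge 2y+2z+c$.

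## 1. Introduction.

Glover's report [11] opens and closes with the question of which structures in an integer program suit which methods of solution. The structure he favors is the bounding form, in which each constraint has a single positive coefficient and so supplies a lower bound for one variable. Raising these bounds until they settle solves such a system, but may take exponentially many steps.

This paper answers the question for one precise notion of structure, namely a restriction on the coefficients that an individual inequality may have. The result is a classification, in the manner of Schaefer's theorem for Boolean constraints [18], of every finite set of coefficient patterns. Variable bounds are always permitted, and all bounds and right-hand sides are in binary. For minimization with nonnegative costs, three kinds of bounding form escape NP-hardness and nothing else does. For feasibility one must add their mirror images and one class of two-variable systems. One of the three kinds is handled by a reduction to the contraction problem; the other easy cases receive direct polynomial algorithms.

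Section 2 fixes notation. Section 3 reviews bound escalation and earlier work, and states the two outside results on which we depend. Section 4 gives the classification and the principal algorithm, Section 5 the proofs, and Section 6 examples. A reader who wants only the result may pass from Section 2 to Section 4.

## 2. Notation and Description of the Problem.

A *pattern* is a tuple $(a_1,\dots,a_k)$ of nonzero integers. A *language* $\Gamma$ is a finite set of patterns, and $-\Gamma$ is the set of their negatives. The problem $\mathrm{MIN}(\Gamma)$ is

$$\text{minimize } \sum_i b_iw_i\quad\text{subject to}\quad \ell\le w\le u,\quad w\in\mathbb Z^n,\tag{1}$$

together with any finite number of inequalities

$$a_1w_{i_1}+\dots+a_kw_{i_k}\ge c,\qquad (a_1,\dots,a_k)\in\Gamma .\tag{2}$$

The language is fixed. The costs $b_i\ge0$, the bounds and the right-hand sides are integers given in binary. The indices in (2) need not be distinct (see Remark 2). The problem $\mathrm{FEAS}(\Gamma)$ asks whether a feasible $w$ exists. We put $W=\max\{2,\max_i(u_i-\ell_i)\}$.

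We call $\Gamma$ *Horn* if no pattern has two positive entries. A pattern with exactly one positive entry and at least one negative entry is a *rule*. We write its inequalities as

$$w_i\ \ge\ \rho_1w_{j_1}+\dots+\rho_kw_{j_k}+\gamma .\tag{3}$$

Here $w_i$ is the *head*, the $w_{j_s}$ form the *body*, and the positive rationals $\rho_s$ are the *gains*. Any rational $\gamma$ may be used, since the right side of (2) can be rounded up.

A rule is *simple* if it has only one gain. When all rules are simple, a gain is *reversible* if it is a factor in some product of gains, repetitions allowed, that equals 1. The reversible gains generate a multiplicative group, and every element of that group is a product of gains.

A *power* of $q$ means $q^k$ with $k$ any integer, possibly negative.

## 3. An Outline of Bound Escalation and of Earlier Work.

**3.1. Bounding forms and least solutions.** A system of rules is a bounding form in the sense of [11], except that a variable may head several constraints. A *round of escalation* replaces each lower bound by the largest of itself and the rounded-up right sides (3) of the rules it heads, evaluated at the current bounds.

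Suppose a Horn instance is feasible. The integer solutions of its rules and lower bounds are closed under componentwise minimum. They therefore have a least element $w^*$, which escalation eventually reaches. This vector satisfies the remaining constraints, which have no positive coefficient, and it is optimal for every $b\ge0$.

In analyzing an algorithm we may assume that the instance is feasible. An algorithm that overruns its time bound or the upper bounds, or that ends with an infeasible vector, reports infeasibility.

**3.2. Classification by signs.** Horn systems and systems with two variables per inequality are solvable in pseudo-polynomial time; see [2, 12, 15]. Lagarias [16] proved both NP-hard when the coefficients are unrestricted, and related hardness results appear in [6, 8]. For square bounding forms, which describe chip-firing, see [4, 9]. Kimura and Makino [15] classified integer systems by the signs of their coefficients. Signs alone cannot separate the polynomial Horn or two-variable languages from the hard ones, and that separation is our main task.

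**3.3. Known easy cases and other classifications.** Polynomial algorithms are known for two-variable systems with unit coefficients [13], for Horn systems with unit coefficients [7], and for expansive integer equations [10]. Over the integers, dichotomies are known for languages definable from the order relation [5] and for languages containing all linear equations [14]. Neither family includes the languages studied here. We know of no earlier classification of (2).

**3.4. Two results that will be quoted.** The first is a consequence of Baker's theory.

*Linear forms in logarithms* [1]. For every finite set of positive rationals there is a constant $\kappa$ with the following property. If $m\ge2$ and $g\ne1$ is a product of at most $m$ members of the set, repetitions allowed, then $|\log g|\ge m^{-\kappa}$.

The second concerns the *contraction problem*. One is given $n,h,k$ in unary and a polynomial-time evaluable map of $[-1,1]^n$ into itself, with max-norm Lipschitz constant at most $1-2^{-h}$. The task is to find a point within $2^{-k}$ of the fixed point. Soleymani and Farina [19] solve this in quasi-polynomial time. A polynomial algorithm is quoted and applied in [20], as Theorem 2.2 of its eighth reference. We know that algorithm only through this account, so we keep it out of the statement of our theorem.

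## 4. The Classification.

Consider four conditions on $\Gamma$.

**(a)** $\Gamma$ is Horn, and the gains of each rule sum to at most 1.

**(b)** $\Gamma$ is Horn, and every gain is at least 1.

**(c)** $\Gamma$ is Horn, every rule is simple, and the reversible gains are all powers of one positive integer.

**(d)** Every pattern has at most two entries, and the ratios $|a_1/a_2|$ of the two-entry patterns are all powers of one positive integer.

**Classification Theorem.** *Let $\Gamma$ be a finite language.*

*(i) $\mathrm{MIN}(\Gamma)$ is solvable in polynomial time if $\Gamma$ satisfies (b) or (c). It reduces in polynomial time to one contraction problem if $\Gamma$ satisfies (a). In every other case it is NP-hard.*

*(ii) $\mathrm{FEAS}(\Gamma)$ is solvable in polynomial time if $\Gamma$ or $-\Gamma$ satisfies (b), (c) or (d). It reduces in polynomial time to one contraction problem if $\Gamma$ or $-\Gamma$ satisfies (a). In every other case it is NP-complete.*

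By [19], each of these problems is thus NP-hard or solvable in quasi-polynomial time. With the algorithm reported in [20], each is NP-hard or polynomial.

The principal algorithm is the one for (c). Let $q$ be the positive integer that generates the group of reversible gains. Regard the rule $w_i\ge\rho w_j+\gamma$ as an arc from $j$ to $i$ that acts by $y\mapsto\lceil\rho y+\gamma\rceil$. A walk acts by composition. Its *partial gains* are the products of the gains along its nonempty initial segments.

1. Using new variables with sufficiently wide bounds, subdivide the arcs of reversible gain so that each has one of three forms, with $c$ an integer:
$$\text{up: } y\mapsto qy+c,\qquad \text{flat: } y\mapsto y+c,\qquad \text{down: } y\mapsto\lceil (y+c)/q\rceil .$$
If $q=1$, all these arcs count as flat. From now on $n$ and $W$ refer to the enlarged problem.

2. For $k=0,1,\dots,K=\lceil\log_2W\rceil$, let $\delta_k(j,i)$ be the length of a longest path from $j$ to $i$ in the following graph. Each flat arc has length $c$. If $k\ge1$, each up arc $j\to j'$ with constant $c_1$ and each down arc $i'\to i$ with constant $c_2$ contribute an arc $j\to i$ of length
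$$\lceil (c_1+\delta_{k-1}(j',i')+c_2)/q\rceil .$$
The empty path has length 0, and a missing path has length $-\infty$. If a cycle has positive length, report infeasibility. Otherwise adjoin the rules $w_i\ge w_j+\delta_K(j,i)$ for all finite values.

3. By linear programming, find the least real solution $z$ of all the rules and lower bounds.

4. Starting from $\lceil z\rceil$, escalate with all the rules until nothing changes.

The idea of the analysis is that a long derivation of a bound spends most of its steps far from both $z$ and $w^*$. There, any short cycle that makes progress must have gain very near 1, and hence exactly 1. Step 2 has already summarized such cycles.

Hardness comes from two sources. Reversible gains that violate (c) produce two coprime families of moduli. A non-simple rule, together with expansion and contraction, produces approximate multiplication by arbitrary numbers.

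## 5. Lemmas, Theorems, and Proofs.

The first theorem is essentially known [7, 10], and is included for completeness.

**Theorem 1.** Under (b), escalation reaches $w^*$ within $n$ rounds.

*Proof of Theorem 1.* Let $S\neq\emptyset$ be the set of variables whose current bound is below $w^*$. Suppose that the next round brings none of them to its final value. Lower $w^*$ by 1 on $S$. The resulting vector satisfies the lower bounds and every rule with head outside $S$.

Consider a rule with head $i\in S$. If its body meets $S$, its right side has fallen by at least 1. If not, its right side had its final value before the round, and so is at most $w^*_i-1$. In both cases the rule holds, contrary to the minimality of $w^*$. ∎

**Theorem 2.** Under (a), finding $w^*$ reduces in polynomial time to one contraction problem.

*Proof of Theorem 2.* For integer $w$, let $\Phi(w)$ be the result of one round of escalation from $w$, truncated above at $u$. Then $\Phi$ is monotone, $\Phi(w)\ge w$ on the box $[\ell,u]$, and (a) gives $\Phi(w+\mathbf 1)\le\Phi(w)+\mathbf 1$. A fixed point $w$ with $\ell\le w\le w^*$ satisfies all the rules, since truncation has no effect below $w^*$. It therefore equals $w^*$.

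We extend $\Phi$ to real vectors in the manner of Lovász [17]:
$$\Psi(y)=\int_0^1\Phi(\lfloor y+\theta\mathbf 1\rfloor)\,d\theta .$$
The integrand takes at most $n+1$ values, so $\Psi$ is easily evaluated. It is monotone. Shifting the interval of integration shows that $\Psi(y+t\mathbf 1)\le\Psi(y)+t\mathbf 1$ for $t\ge0$. Thus $\Psi$ is nonexpansive in the max norm.

Choose powers of two $\varepsilon\le1/(8nW)$ and $\eta\le1/(8n)$, of polynomial length. The map $f(y)=\ell+(1-\varepsilon)(\Psi(y)-\ell)$ is a monotone contraction of the box. Projection onto the box, followed by a uniform change of scale, puts it in the form of Section 3.4. Its fixed point $\bar y$ satisfies $\bar y\le w^*$, because $f(w^*)\le w^*$. It also satisfies $\Psi(\bar y)-\bar y\le\varepsilon W\mathbf 1$.

Let $y$ be a point of the box within $\eta$ of $\bar y$, and put $v^\theta=\lfloor y+\theta\mathbf 1\rfloor$. Since $\int_0^1v^\theta d\theta=y$,
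$$\int_0^1\sum_i\bigl(\Phi_i(v^\theta)-v_i^\theta\bigr)\,d\theta\le n(\varepsilon W+2\eta)<\tfrac12 .$$
The integrand is a nonnegative integer, so it vanishes for some $\theta<\frac12$. For that $\theta$, the vector $v^\theta$ is a fixed point of $\Phi$ lying below $w^*$. Hence $w^*$ is the least feasible vector among the at most $n+1$ vectors $v^\theta$. ∎

**Theorem 3.** Under (c), the method of Section 4 finds $w^*$ in polynomial time.

We prepare the proof with two lemmas. Call a walk *balanced* if it consists of up, flat and down arcs, has total gain 1, and has all partial gains at least 1. Its *height* is the least $k\ge0$ such that all partial gains are at most $q^k$.

**Lemma 1.** A walk of up, flat and down arcs whose partial gains are all at least 1 acts as $y\mapsto gy+c$, where $g$ is its gain and $c$ is an integer. The number $\delta_k(j,i)$ is the largest such $c$ over balanced walks from $j$ to $i$ of height at most $k$. Step 2 takes polynomial time and removes no integer solution.

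*Proof of Lemma 1.* The first assertion follows by induction on the length. Only a down arc needs attention. It is applied when the gain so far is $q^k$ with $k\ge1$, and it sends $q^ky+c$ to $q^{k-1}y+\lceil(c+c')/q\rceil$.

Now cut a balanced walk wherever its partial gain returns to 1. Each piece is either a flat arc, or an up arc followed by a balanced walk of smaller height and a down arc. This is the recurrence of Step 2, the familiar summary construction for pushdown systems.

Every integer solution obeys the inequality given by any walk. The adjoined rules are therefore valid, and a positive cycle proves infeasibility. Finally, passing from $k-1$ to $k$ lengthens the numbers by only $O(\log n)$ bits. ∎

**Lemma 2.** Let $v$ be an integer vector with $\lceil z\rceil\le v\le w^*$ and $v\ne w^*$. There is a walk $i_0,\dots,i_T$ in the arcs present after Step 1 whose successive values, starting from $y_0=v_{i_0}$, satisfy:

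(i) $y_T=w^*_{i_T}>v_{i_T}$;

(ii) $v_{i_t}<y_t<w^*_{i_t}$ for $0<t<T$;

(iii) $y_s<y_t$ whenever $s<t$ and $i_s=i_t$.

*Proof of Lemma 2.* Escalation from $v$ with these arcs reaches $w^*$. Tracing an increased bound backward gives a walk satisfying (i), and we take a shortest such walk. No value on any walk exceeds the corresponding component of $w^*$.

If $y_t\le v_{i_t}$ for some $0<t<T$, we could start at time $t$. If $y_t>v_{i_t}$ and $y_t=w^*_{i_t}$, we could stop there. If (iii) failed, we could delete the cycle between $s$ and $t$. By monotonicity, each alternative gives a shorter walk satisfying (i). ∎

*Proof of Theorem 3.* It suffices to show that, from any $v$ as in Lemma 2, polynomially many rounds of Step 4 bring one more variable to its final value. Take the walk of Lemma 2, and for $0<t<T$ define
$$e_t=w^*_{i_t}-y_t,\qquad f_t=y_t-z_{i_t}.$$
Then $1\le e_t\le W$ and $f_t>0$. Between two visits to the same variable, $e$ decreases and $f$ increases.

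*Compressing the walk.* Consider the part of the walk between times $1$ and $T-1$. Suppose that a balanced subwalk starts at time $s$ and has partial gain $q^k$ at time $t$. By Lemma 1, $e_t\ge q^ke_s\ge q^k$. So its height is at most $K$.

Two balanced subwalks that share a time have a balanced union. The maximal nonempty ones are therefore disjoint. Replace each of them by a single flat arc $y\mapsto y+c$ with the same action. By Lemma 1, that arc is implied by a rule adjoined in Step 2.

Each round of Step 4 advances at least one arc along the compressed walk, so it remains to bound the length of this walk. Both $w^*$ and $z$ satisfy the linear inequality of each of its arcs. Across an arc of gain $\rho$ we therefore have
$$e'\ge\rho e-1,\qquad f'\le\rho f+1.\tag{4}$$

Within a run of consecutive up, flat and down arcs of the compressed walk, no two flat arcs are adjacent and no down arc comes after an up arc. Either event would give a balanced subwalk that had not been absorbed. The partial gains along the run thus first descend and then ascend, and no value occurs at more than four times.

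*Counting the times.* Let $\kappa$ be the constant of Section 3.4, taken to be an integer, for the gains present after Step 1. Put $E=3(4n)^{\kappa+1}$. Call a time *good* if $e_t>E$ and $f_t>E$. By Lemma 2(iii), at most $2nE$ times fail to be good.

Suppose that the compressed walk has $4n+1$ consecutive good times. Some variable is visited at five of them. Let $g$ be the gain between any two of these visits. On each intervening arc, (4) gives
$$(1-1/E)\,f'/f\ \le\ \rho\ \le\ (1+1/E)\,e'/e .$$
Multiply these inequalities along the closed subwalk. Since $f$ has increased and $e$ has decreased,
$$(1-1/E)^{4n}\le g\le(1+1/E)^{4n}.$$
Hence $|\log g|\le 8n/E<(4n)^{-\kappa}$, and so $g=1$.

Both $q$ and $1/q$ are products of the original gains. A product equal to 1 therefore contains no irreversible gain. The five visits consequently lie in one run of up, flat and down arcs, all at the same partial gain. We have seen that this is impossible.

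The compressed walk thus has $O(n^2E)$ arcs, and Step 4 ends within $O(n^3E)$ rounds. ∎

The next theorem combines Theorem 3 with the propagation principle for two-variable constraints used in [2].

**Theorem 4.** Under (d), $\mathrm{FEAS}(\Gamma)$ is solvable in polynomial time.

*Proof of Theorem 4.* Absorb one-variable inequalities into the bounds. Call $w_i$ and $-w_i$ *literals*. Each remaining inequality can be written as $p\ge\rho r+\gamma$ for literals $p$ and $r$, and equally as $-r\ge\rho^{-1}(-p)+\gamma/\rho$. Take both forms, and treat the $2n$ literals as independent variables. This *doubled system* satisfies (c).

Call a nonempty integer box *closed* if the least values of the literals on that box satisfy the doubled system. Given any box, apply Theorem 3 to the doubled system, with each literal confined to its range on the box. The least solution supplies new lower and upper bounds. We obtain either a closed subbox containing all the solutions in the box, or a proof that the box contains none.

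We claim that if the instance has a solution $w$, then every closed subbox of $[\ell,u]$ contains a solution. An inequality $p\ge\rho r+\gamma$ is satisfied by three pairs $(p,r)$: the least values on the subbox, the greatest values (by the second form), and the values at $w$. Since the relation is monotone, the componentwise median of these pairs also satisfies it. The medians are the values of the literals at the projection of $w$ onto the subbox. This proves the claim.

Now close the initial box, and repeat the following step. Bisect the range of one variable, try to close each half, and keep a half for which this succeeds. If the instance is feasible, some half always succeeds, and the box kept contains a solution. After $O(n\log W)$ steps it is a single point. ∎

We turn to hardness. Auxiliary variables will always receive bounds wide enough for the values that we assign to them. These values have polynomial length.

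Define a graph on the two nodes $+$ and $-$. A two-entry pattern $(a,a')$ gives the inequality
$$\operatorname{sgn}(a)\,w\ \ge\ |a'/a|\,\bigl(-\operatorname{sgn}(a')\,w'\bigr)+\gamma .$$
We record it as an arc from $-\operatorname{sgn}a'$ to $\operatorname{sgn}a$ with gain $|a'/a|$. A second arc is obtained by exchanging $a$ and $a'$. In particular, a simple rule of gain $\rho$ gives a loop of gain $\rho$ at $+$ and a loop of gain $1/\rho$ at $-$.

**Theorem 5.** Suppose that this graph has closed walks $\omega,\omega'$ at $+$ with gains $\lambda=P/Q$ and $1/\lambda$, where $P,Q>1$ are coprime integers. Then $\mathrm{FEAS}(\Gamma)$ is NP-hard.

*Proof of Theorem 5.* Let $\mu$ be a closed walk at $+$ with gains $\rho_1,\dots,\rho_m$ and partial gains $\lambda_1,\dots,\lambda_m$, where $\lambda_m=1$. Let $D(\mu)$ be the least common denominator of the $\lambda_t$. For expressions $X,X'$ of the form "variable minus integer," the language can express the chain
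$$[X,X']_\mu:\qquad p_0=X,\quad p_t\ge\rho_tp_{t-1}\ \ (1\le t\le m),\quad p_m=X',$$
in which the intermediate $p_t$ are literals of new variables. Along the chain, $p_t/\lambda_t$ is nondecreasing. This has two consequences.

- $[X,X]_\mu$ is solvable exactly when $D(\mu)$ divides $X$.
- If $D(\mu)$ divides $X$, then $[X,X']_\mu$ is solvable exactly when $X\le X'$.

Put $\eta=\omega\omega'\omega'\omega$ and $C=D(\eta)$. For $k\ge1$ define integers $M_k,N_k$ by
$$CM_k=D(\eta\,\omega^k\omega'^k),\qquad CN_k=D(\eta\,\omega'^k\omega^k).$$
The partial gains of $\omega^k\omega'^k$ are the numbers $\lambda^j\theta$ with $0\le j<k$ and $\theta$ a partial gain of $\omega\omega'$. They include $\lambda^k$. Hence
$$M_k\mid M_{k+1},\qquad M_k\mid Q^k,\qquad M_k\ge Q^k/C .$$
The same statements hold for $N_k$ with $P$ in place of $Q$. In particular every $M_k$ is coprime to every $N_l$.

Take a variable $x$ and impose $[x,x]_\eta$, so that $x=C\xi$ with $\xi$ an integer. Let $m$ be one of the moduli $M_k,N_k$, and let $o$ and $t\geq 0$ be integers. For a new variable $y$, three chains express
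$$y\equiv Co\pmod{Cm},\qquad y\le x,\qquad x-Ct\le y .$$
Together these confine $\xi$ to the residues $o,o+1,\dots,o+t$ modulo $m$. We can therefore prescribe or forbid any interval of residues modulo $m$.

We reduce from Subset Sum, with positive integers $s_1,\dots,s_r$ and target $s\geq 0$. Choose a modulus $B=N_l>s+\sum s_i$ and an integer $h$ with $Q^h>C(B+1)$, taking $l$ and $h$ least. Put $A_0=1$ and $A_i=M_{ih}$. Then $A_i/A_{i-1}$ is an integer greater than $B+1$. By coprimality there are $Y_i\in\{1,\dots,B\}$ with
$$Y_iA_{i-1}\equiv s_i\pmod B .$$

Require $0\le\xi<A_r$, and write $\xi=\sum d_iA_{i-1}$ with $0\le d_i<A_i/A_{i-1}$. Modulo $A_i$, forbid the two intervals
$$[A_{i-1},\,Y_iA_{i-1})\qquad\text{and}\qquad[(Y_i+1)A_{i-1},\,A_i).$$
This says exactly that $d_i\in\{0,Y_i\}$. Finally require $\xi\equiv s\pmod B$. The system is feasible exactly when some subset of the $s_i$ has sum congruent to $s$ modulo $B$, and hence equal to $s$. All the chains have polynomial length. ∎

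**Theorem 6.** Suppose that $\Gamma$ has a rule whose gains sum to $\sigma>1$, a rule with a gain $\tau<1$, and a rule that is not simple. These need not be different rules. Then $\mathrm{FEAS}(\Gamma)$ is NP-hard.

Let $\rho_1,\rho_2$ be two gains of the non-simple rule. By identifying body variables or fixing them at zero, we obtain three kinds of *gate*:
$$\lceil\sigma y+\gamma\rceil,\qquad\lceil\tau y+\gamma\rceil,\qquad\lceil\rho_1y+\rho_2y'+\gamma\rceil .$$
Let $F$ be a circuit of such gates, with inputs $x$ and $0$. Give each gate a variable and write down its rule, using $x'$ for the output gate. These rules are solvable exactly when $x'\ge F(x)$.

The *gain* of a circuit is its slope when the ceilings are ignored. A fixed circuit of gain $\alpha$ with all $\gamma=0$ exceeds $\alpha x$ by a nonnegative bounded amount.

The difficulty is that no circuit need have gain exactly 1. Three lemmas overcome it.

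**Lemma 3.** There is a constant $C\geq1$ with the following property. Given rationals $\alpha\in[0,3]$ and $\gamma$, and a bound $R$ in binary, one can construct in polynomial time a circuit $F$ such that
$$\alpha x+\gamma-C\le F(x)\le\alpha x+\gamma\qquad\text{for all integers }|x|\le R .$$

*Proof of Lemma 3.* We first show that the gains of circuits are dense in $[0,\infty)$. Take a complete binary tree of depth $h$ made of gates of the third kind, and connect its leaves to $x$ one at a time, the others receiving $0$. The gain rises from 0 to $(\rho_1+\rho_2)^h$ in steps of at most $\max(\rho_1,\rho_2)^h$. Given $\Lambda>0$, gates of the first two kinds rescale the largest gain into $[\Lambda,\sigma\Lambda]$. The rescaled steps tend to zero as $h$ grows, which proves density.

We may therefore fix circuits $F_1,F_2$ with all $\gamma=0$ and with gains $g_1,g_2$ such that
$$\theta=\rho_1g_1\in(\tfrac12,1),\qquad G=\rho_2g_2\ge3 .$$
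Since $\theta>\frac12$, the greedy expansion gives digits $\epsilon_j\in\{0,1\}$ with
$$0\le\alpha-G\sum_{j<T}\epsilon_j\theta^j\le G\theta^{T-1}.$$
Choose $T=O(\log R)$ so that the last quantity is at most $1/R$. Evaluate the sum by Horner's scheme:
$$x_T=0,\qquad x_j=\lceil\rho_1F_1(x_{j+1})+\rho_2F_2(\epsilon_jx)\rceil .$$

Each stage adds an error in $[0,C_1]$, with $C_1$ constant, and multiplies the earlier errors by $\theta$. With $C_2=C_1/(1-\theta)$, we obtain $-1\le x_0-\alpha x\le1+C_2$. Insert the constant $\gamma-1-C_2$ in the last gate, and take $C=2+C_2$. ∎

**Lemma 4.** There is a constant positive integer $J$ with the following property. Given $R$ and a sufficiently large $k$, one can construct, in time polynomial in $k$ and $\log R$, an integer $N\ge2^k$ and constraints on a variable $y\in[-R,R]$ such that:

(i) every multiple of $N$ in this range is allowed;

(ii) every allowed value is within $C$ of a multiple of $N/J$.

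*Proof of Lemma 4.* Put $\lambda_j=\tau^j$ for $0\le j\le k$. Continue with $\lambda_j=\tau^k\sigma^{j-k}$ up to the first index $m>k$ at which $\lambda_m\ge1$. Let $N$ be the least common denominator of the $\lambda_j$. Since $\tau$ is not an integer, $N\ge2^k$. Impose
$$y_0=y,\qquad y_j\ge(\lambda_j/\lambda_{j-1})\,y_{j-1}\quad(1\le j\le m),\qquad y\ge F(y_m).$$
Here $|y_j|\le\sigma R$, and $F$ is the circuit of Lemma 3 for $\alpha=1/\lambda_m$ and $\gamma=0$ on that range. If $N$ divides $y$, the values $y_j=\lambda_jy$ satisfy these constraints. This proves (i).

In any solution the sequence $y_j/\lambda_j$ is nondecreasing, starts at $y$, and ends at most at $y+C$. Let $\Delta$ be the product of the numerators and denominators of $\sigma$ and $\tau$. If the sequence increases at index $j$, it does so by at least $1/(\Delta\lambda_j)$. It therefore does not increase at any index in
$$I=\{j:\lambda_j<1/(\Delta C)\}.$$
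For large $k$ this set is a nonempty interval. It omits at most $r_0$ of the indices $0,\dots,m$, where $r_0$ does not depend on $k$.

Let $\bar y\in[y,y+C]$ be the common value of $y_j/\lambda_j$ on $I$. Then $\lambda_j\bar y$ is an integer for $j\in I$. Every other $\lambda_j$ is obtained from one of these by at most $r_0$ factors $\sigma^{\pm1},\tau^{\pm1}$. With $J=\Delta^{r_0}$, it follows that $\lambda_jJ\bar y$ is an integer for all $j$, including $j=0$. Thus $N$ divides $J\bar y$, which proves (ii). ∎

The factor $J$ leaves a gap between (i) and (ii), so we need a hard problem that tolerates it. The next lemma is an elementary instance of the list-consistency arguments of Barto and Kozik [3].

**Lemma 5.** Fix $J$. From a 3-CNF formula one can construct in polynomial time a system $Hv=h$, with the entries of $H$ in $\{0,\pm1\}$ and those of $h$ in $\{0,1\}$, such that:

(i) if the formula is satisfiable, $Hv=h$ has a 0–1 solution;

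(ii) if $Hv=Jh$ has a nonnegative integer solution, the formula is satisfiable.

*Proof of Lemma 5.* Take an unknown $v_{S,\alpha}$ for each set $S$ of at most $J+2$ Boolean variables and each assignment $\alpha$ to $S$ that violates no clause contained in $S$. One equation says that the unknown for $S=\emptyset$ equals 1. The others say, for $|S|\le J+1$ and $i\notin S$, that $v_{S,\alpha}$ is the sum of the unknowns for the extensions of $\alpha$ to $S\cup\{i\}$. A satisfying assignment gives a 0–1 solution.

Given a solution as in (ii), let $U(S)$ be the set of $\alpha$ with $v_{S,\alpha}>0$. Then $1\le|U(S)|\le J$. For $S\subseteq S'$, the set $U(S)$ consists exactly of the restrictions of the members of $U(S')$.

Starting from $S=\emptyset$, add single variables as long as doing so increases $|U(S)|$. The process stops with $|S|\le J-1$. Fix $\alpha\in U(S)$. For each $i$ it has exactly one extension in $U(S\cup\{i\})$, and these extensions define a complete assignment. If $V$ is the set of variables of a clause, then $\alpha$ extends to a member of $U(S\cup V)$. That member satisfies the clause and agrees with the complete assignment. ∎

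*Proof of Theorem 6.* We encode the system of Lemma 5 in one integer by Chinese remaindering, following the idea of Lagarias [16]. Let the system have $r$ unknowns, and put
$$p=1+8Jr^2\,r!,\qquad p_i=p+i\cdot r!\quad(1\le i\le r).$$
The $p_i$ are pairwise coprime, since a prime dividing two of them would divide $r!$, whereas $p_i\equiv 1 \pmod{r!}$. Also
$$\sum_i|1/p-1/p_i|\le 1/(8Jp).\tag{5}$$

A *test* $(\beta,o,t)$ on an integer $X$ demands that $\beta X-o$ lie within $t$ of an integer. We use the following tests, in all of which $1\le\beta\le3$.

- For each unknown $v_i$: $\ \beta=1+1/p_i$ and $o=t=1/(2p_i)$.
- For each equation $\sum a_iv_i=h_0$: $\ \beta=2+\sum a_i/p_i$, $\ o=h_0/p$ and $t=1/(8Jp)$.

Apply Lemma 4 with $k$ so large that $N\ge14CJp_r$. (The number $N$ depends only on $k$.) Introduce a variable $x\in[0,N\prod p_i]$ and, for each test, a variable $y$ with $|y|\le4N\prod p_i$. Subject each of them to the constraints of Lemma 4. For each test also impose $y\ge F(x)$ and $x\ge F'(y)$, where $F$ and $F'$ are the circuits of Lemma 3 for the functions
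$$\beta x-N(o+t)\qquad\text{and}\qquad\bigl(y+N(o-t)\bigr)/\beta .$$
The construction has polynomial size.

Suppose that the formula is satisfiable, and let $v$ be a 0–1 solution of $Hv=h$. Choose $X\in[0,\prod p_i)$ with $X\equiv v_i\pmod{p_i}$ for all $i$. By (5), $X$ passes every test. Put $x=NX$, and for each test let $y$ be $N$ times the integer nearest to $\beta X-o$. All the constraints can then be satisfied.

Conversely, take any solution. For each test, Lemma 3 gives $|\beta x-No-y|\le Nt+3C$. By Lemma 4, $x$ is within $C$ of $N\xi/J$ for an integer $\xi$, and each $y$ is within $C$ of a multiple of $N/J$. Consequently $\beta\xi-Jo$ lies within
$$Jt+7CJ/N\ \le\ Jt+1/(2p_r)$$
of an integer.

For the test of the $i$th unknown, this says that $\xi\equiv v_i\pmod{p_i}$ for some $v_i\in\{0,\dots,J\}$. For the test of an equation, it says, with the help of (5), that $(\sum a_iv_i-Jh_0)/p$ lies within
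$$\frac1{8p}+\frac1{8p}+\frac1{2p_r}<\frac1p$$
of an integer. So $p$ divides $\sum a_iv_i-Jh_0$. This number has absolute value at most $J(r+1)<p$, and is therefore zero. Thus $Hv=Jh$, and the formula is satisfiable by Lemma 5. ∎

**Remark 1.** Let $\mathcal G$ be a multiplicative group of positive rationals in which every element greater than 1 is an integer. If $\mathcal G$ is nontrivial, division by powers of its least element $q>1$ shows that it consists of the powers of $q$. Hence a group that does not consist of powers of one positive integer contains a fraction $P/Q$ with $P,Q>1$ coprime.

*Proof of the Classification Theorem.* The positive assertions are Theorems 1 to 4, together with the substitution $w\to-w$ in part (ii). Since the variables are bounded, $\mathrm{FEAS}(\Gamma)$ is in NP. It remains to prove hardness.

*Suppose that $\Gamma$ is Horn and satisfies none of (a), (b), (c).* If some rule is not simple, Theorem 6 applies. Otherwise, by Remark 1, the group of reversible gains contains such a fraction $P/Q$. Both it and its reciprocal are products of gains, so Theorem 5 applies. In either case $\mathrm{FEAS}(\Gamma)$ is NP-hard, and so is $\mathrm{MIN}(\Gamma)$. The case of part (ii) in which $-\Gamma$ is Horn follows by symmetry.

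*Suppose that $\Gamma$ is not Horn.* Choose some positions of a pattern, put 0–1 variables there, and fix the other positions at zero. A suitable right-hand side excludes only the 0–1 point that minimizes the left side. We obtain a Boolean clause whose signs are those of the chosen entries. Two positive entries give the clause $x\vee y$. Hence $\mathrm{MIN}(\Gamma)$ contains Vertex Cover, and part (i) is proved.

*Suppose finally that neither $\Gamma$ nor $-\Gamma$ is Horn, and that (d) fails.* We have the clauses $x\vee y$ and $\bar x\vee\bar y$, and with them negation. If some pattern has three or more entries, we also have a three-literal clause, and hence 3-SAT.

Otherwise the two-node graph has arcs from $+$ to $-$ with gains $r^{\pm1}$, and arcs from $-$ to $+$ with gains $s^{\pm1}$, for some $r$ and $s$. Any arc between the two nodes, of gain $g$, can be used twice in a closed walk at $+$ whose other two arcs have reciprocal gains. That walk has gain $g^2$. A rule of gain $\rho$ gives closed walks at $+$ with gains
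$$\rho^2\qquad\text{and}\qquad r\,\rho^{-2}\,s\,r^{-1}s^{-1}=\rho^{-2}.$$
So the square of every element of the group generated by the ratios $|a_1/a_2|$ is the gain of a closed walk at $+$. By Remark 1 this group contains a fraction $P/Q$ with $P,Q>1$ coprime. Theorem 5 applies with $\lambda=P^2/Q^2$. ∎

**Remark 2.** The theorem remains true if the variables in each inequality must be distinct. Repetition is used essentially only in Theorem 6, where no head occurs in its own body. There we may replace each variable by as many copies as the longest body has positions. We impose each rule on every copy of its head, using the $j$th copy in the $j$th position of the body. The minimum over copies turns a solution of the new system into one of the old.

## 6. Example Problems and Comments.

**Example Problem 1.** Let $0\le w_i\le W$, and consider
$$w_2\ge2w_1+1,\qquad 2w_3\ge w_2,\qquad w_4\ge2w_3-1,\qquad 2w_1\ge w_4 .$$
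The linear relaxation is feasible, with $w_3=w_1+\frac12$. Plain escalation circles on the order of $W$ times before it meets an upper bound. In Step 2, with $q=2$, the first two rules give an arc from 1 to 3 of length 1. The last two give an arc from 3 to 1 of length 0. The positive cycle proves infeasibility at once.

More generally, by (d), feasibility is polynomial for all two-variable systems whose coefficients have absolute values in a fixed set of powers of two.

**Example Problem 2.** Take the patterns
$$x\ge2y+c,\qquad x\ge3y+c,\qquad 5x\ge y+c .$$
No product of the gains equals 1, so (c) holds. Cycles may have gains close to 1, but Section 3.4 keeps them far enough away for Theorem 3.

If 5 is replaced by 6, the gains 2 and 3 become reversible, and feasibility is NP-complete. It is also NP-complete for the two patterns $2x\ge3y+c$ and $3x\ge2y+c$.

**Example Problem 3.** Take the single pattern $a_0x\ge a_1y+a_2z+c$, with $a_0,a_1,a_2$ positive. The theorem gives NP-completeness of feasibility when
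$$\min(a_1,a_2)<a_0<a_1+a_2 ,$$
and one of (a), (b) holds otherwise. Thus $2x\ge2y+2z+c$ satisfies (b) and $4x\ge2y+2z+c$ satisfies (a), while $3x\ge2y+2z+c$ is NP-complete.

The classification has limits. It concerns a fixed finite language, and the exponent in Theorem 3 depends on that language through $\kappa$. The hardness proofs use variable bounds and allow a variable to head several rules, so they do not classify square bounding forms.

Objectives with costs of both signs are also not covered. Vertex Cover and its mirror image leave only the languages of simple rules to be considered for that problem. We do not know its complexity for the two patterns $x\ge2y+c$ and $2x\ge y+c$.
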